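\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Rrec}{\mathcal{R}_n^{\rm rec}}
\newcommand{\Rfix}{\mathcal{R}_n^{\rm fix}}
\newcommand{\Rcell}{\mathcal{R}_n^{\rm cell}}

\title{The information lost by the recursive Bernstein density estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how far the recursive Bernstein density estimator of Slaoui and Jmaei, with stepsize $1/n$, can be improved by post-processing. Suppose that the order grows like $n^a$, $0<a<1$, that the density has H\"older smoothness $\beta\ge4$, and that the Bernstein coefficients of the estimator are known to any fixed polynomial accuracy. The minimax mean integrated squared error over all functions of these coefficients is then $n^{-\rho+o(1)}$, where
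\[
\rho=\min\Big\{2\beta a,\ \frac{2\beta(1+a)}{2\beta+3},\ \frac{2\beta}{2\beta+1}\Big\}.
\]
The classical optimal rate can therefore be recovered if and only if $a\ge2/(2\beta+1)$, while half this exponent suffices for the non-recursive estimator. For $\beta>1$ we also find the minimax rate based on the cell indices that the recursion reads. For slowly growing orders it is faster than any rate obtainable from the non-recursive estimator of the same final order.
\end{abstract}

\section{Introduction}

Bernstein polynomials entered density estimation with \cite{Vit75}. For densities on $[0,1]$ with four derivatives, \cite{Leb10} combined two orders to obtain a mean integrated squared error ($MISE$) of order $n^{-8/9}$, and \cite{Kak14} studied further additive and multiplicative corrections. Following the stochastic approximation approach of \cite{Mok09}, \cite{SJ19} made Leblanc's estimator recursive.

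Let $X_1,X_2,\ldots$ be i.i.d.\ with density $f$ and distribution function $F$ on $[0,1]$, and let $b_k(m,x)=\binom mkx^k(1-x)^{m-k}$. The $i$th observation is given an even order $m_i$. It is read only through the index $k_i$ of the cell $(k_i/m_i,(k_i+1)/m_i]$ that contains it. The recursion is
\begin{equation}\label{eq:rec}
f_i=(1-\gamma_i)f_{i-1}+\gamma_iZ_i,\qquad
Z_i(x)=2m_i\,b_{k_i}(m_i-1,x)-\frac{m_i}2\,b_{\lfloor k_i/2\rfloor}\Big(\frac{m_i}2-1,x\Big).
\end{equation}
Slaoui and Jmaei showed that the best stepsize of the form $\gamma_0/n$ is $1/n$, with $m_n$ proportional to $n^{2/9}$. The $MISE$ is then asymptotically $2^{-8/9}(5/9)^{-10/9}\approx1.04$ times that of Leblanc's estimator. Such constant-factor losses are familiar for recursive kernel estimators \citep{HP94}.

This comparison takes both polynomials as they stand. One may instead treat $f_n$ as a summary of the sample, and correct it whenever an estimate is needed. Our aim is to find the limit of all such corrections. For $\beta=4$ and $m_n\asymp n^a$, we show that no numerically stable post-processing of $f_n$ reaches the rate $n^{-8/9}$ when $a<2/9$. Leblanc's estimator can be corrected to that rate as soon as $a\ge1/9$. Between these two values, recursion costs a power of $n$. The loss arises when \eqref{eq:rec} averages polynomials of different degrees. Indeed, we show that the indices $k_1,\ldots,k_n$ give a rate at least as good as a histogram of order $m_n$, and a better one when $a<1/9$.

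The closest work that we know of concerns other observation schemes. \cite{LK26} estimate the mixing density of binomial observations with $t$ trials by a Legendre--Hahn series, and find the threshold $t=n^{2/(2\beta+1)}$ for the classical pointwise rate. We use the same spectral decomposition, due to \cite{Der81}. In their model a single binomial kernel causes the loss. Here a single order is exactly invertible, and the rates below the threshold are different. Estimation from a fixed binning was studied by \cite{KK00}. For freely designed quantizers with $M$ values, \cite{BHO20} and \cite{ACST21} obtained the rate $n^{-2\beta/(2\beta+1)}+(nM)^{-\beta/(\beta+1)}$. None of these results describes the information in $f_n$ or in uniform grids of changing mesh.

Section~\ref{sec:ass} fixes the framework and Section~\ref{sec:main} states the results. Section~\ref{sec:app} specializes them to four derivatives, Section~\ref{sec:con} concludes, and all proofs are in Appendix~\ref{sec:proofs}.

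\section{Assumptions and Notations}\label{sec:ass}

For $\beta>1$ and $r=\lceil\beta\rceil-1$, put
\[
|g|_\beta=\max_{i\le r}\|g^{(i)}\|_\infty+\sup_{x\ne y}\frac{|g^{(r)}(x)-g^{(r)}(y)|}{|x-y|^{\beta-r}}.
\]
We work under three assumptions.
\begin{description}
\item[$(A1)$] $f$ belongs to the set $\F$ of densities on $[0,1]$ with $|f-1|_\beta\le L$, where $\beta>1$ and $L>0$.
\item[$(A2)$] $\gamma_n=1/n$, so that $f_n=n^{-1}\sum_{i\le n}Z_i$.
\item[$(A3)$] $m_n=2\lceil\kappa n^a\rceil$, where $\kappa>0$ and $0<a<1$.
\end{description}
\begin{itemize}
\item The smoothness considered by \cite{SJ19} corresponds to $\beta=4$. The densities used in our lower bounds are infinitely differentiable.
\item Assumption $(A2)$ is their optimal stepsize, and $(A3)$ includes their optimal order, rounded to an even integer.
\end{itemize}

We write $M=m_n$, and we denote by $c_n\in\mathbb R^M$ the vector of Bernstein coefficients of $f_n$:
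\[
f_n(x)=\sum_{k=0}^{M-1}c_n(k)\,b_k(M-1,x).
\]
The norm and inner product of $L^2[0,1]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

\begin{defi}
Fix $\tau\ge1$, as large as desired. The risk of the best post-processing of $f_n$ is
\[
\Rrec=\inf_\Phi\ \sup_{f\in\F}\ \E\sup_{\|c-c_n\|_\infty\le n^{-\tau}}\|\Phi(c)-f\|^2,
\]
where $\Phi$ ranges over all maps from $\mathbb R^M$ to $L^2[0,1]$. We define $\Rfix$ in the same way for Leblanc's estimator, in which all $n$ observations are given the order $M$. Finally, $\Rcell$ is the minimax $MISE$ over $\F$ among all functions of $(k_1,\ldots,k_n)$.
\end{defi}

\begin{rem}\label{rem:lip}
The inner supremum asks $\Phi$ to tolerate round-off errors of size $n^{-\tau}$. Suppose that $\Phi$ is Lipschitz with constant $n^B$ for some $B\ge0$. Taking $\tau=B+1$ gives
\[
\sup_{f\in\F}\E\|\Phi(c_n)-f\|^2\ge\tfrac12\Rrec-n^{-2}.
\]
Our lower bounds hold for every $\tau$. Hence they also hold for the ordinary $MISE$, in exact arithmetic, of every post-processing with a polynomially bounded Lipschitz constant.
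\end{rem}

Let $I_{m,k}=(k/m,(k+1)/m]$. Among the first $n$ observations, $n_m$ have order $m$, and $N_{m,k}$ of these lie in $I_{m,k}$. By $(A3)$, for some constant $m_0$,
\begin{equation}\label{eq:nm}
n_m\lesssim n/M\quad\text{for all }m,\qquad n_m\asymp m^{1/a-1}\quad\text{for even }m\in[m_0,M).
\end{equation}
All bounds are for large $n$. Implied constants may depend on $\beta,L,a,\kappa,\tau$ and, where it appears, $\varepsilon$.

\section{Main results}\label{sec:main}

\subsection{Post-processing of the recursive estimator $f_n$}

Our main result is the following lower bound.

\begin{theor}\label{th:low}
Assume $(A1)$--$(A3)$ with $\beta\ge4$.
\begin{enumerate}
\item If $a\le\frac1{2\beta+2}$, then $\Rrec\gtrsim n^{-\varepsilon}M^{-2\beta}$ for every $\varepsilon>0$.
\item If $\frac1{2\beta+2}<a<\frac2{2\beta+1}$, then $\Rrec\gtrsim(nM\log n)^{-2\beta/(2\beta+3)}$.
\item If $a\ge\frac2{2\beta+1}$, then $\Rrec\gtrsim n^{-2\beta/(2\beta+1)}$.
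\end{enumerate}
\end{theor}

Part 3 is the classical bound for the full sample. The next theorem matches all three exponents.

\begin{theor}\label{th:up}
Assume $(A1)$--$(A3)$. Then
\[
\Rrec\lesssim n^{-2\beta/(2\beta+1)}+(nM)^{-2\beta/(2\beta+3)}+\Big(\frac{\log^8M}{M}\Big)^{2\beta}.
\]
The bound is achieved by a map $\Phi$, depending on $\beta$ and $L$, whose values are densities.
\end{theor}

\begin{coro}\label{cor}
Assume $(A1)$--$(A3)$ with $\beta\ge4$. Then $\Rrec=n^{-\rho+o(1)}$ with
\[
\rho=\min\Big\{2\beta a,\ \frac{2\beta(1+a)}{2\beta+3},\ \frac{2\beta}{2\beta+1}\Big\}.
\]
Moreover, $\Rrec\asymp n^{-2\beta/(2\beta+1)}$ if and only if $a\ge2/(2\beta+1)$.
\end{coro}

\begin{rem}
The middle exponent has a simple interpretation. An observation of order $m$ enters the $j$th Legendre coefficient of $f_n$ with a factor of roughly $e^{-j^2/(2m)}$. For a single order this factor can be divided out. When orders are averaged and $j\gg\sqrt M$, the last $nM/j^2$ observations drown out the earlier ones. Estimating $J$ coefficients then costs a variance of $J^3/(nM)$.

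To obtain a lower bound, one must also exclude that the earlier observations can be decoded from the low-order digits of $c_n$. We do this by moving integer numbers of observations between cells while changing $c_n$ by less than $n^{-\tau}$. The rounding device is sigma--delta quantization \citep{DD03}, which \cite{GL22} applied to the Bernstein basis of one degree. We need it across degrees as well.
\end{rem}

\subsection{Estimation from the cell indices}

\begin{theor}\label{th:cell}
Assume $(A1)$ and $(A3)$. Then
\[
\Rcell\asymp n^{-2\beta/(2\beta+1)}+(nM^2)^{-2\beta/(2\beta+3)}+M^{-2\beta-1}.
\]
The lower bound remains true for arbitrary orders $m_i\le M$, even if each is chosen from the preceding indices.
\end{theor}

\begin{rem}
The end points $k/m$ of the cells of different orders interlace. Away from rationals with small denominators, they resolve $f$ at scales much finer than $1/M$. The term $M^{-2\beta-1}$ comes from the largest gaps between these fractions. Rational approximation plays a related role in boxcar deconvolution \citep{JR04}, and several pixel sizes are used for super-resolution of images by \cite{Fu26}.
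\end{rem}

\subsection{Comparison with the non-recursive estimator}

Leblanc's estimator is an invertible transform of a histogram. It therefore has the usual rate for binned data, which we include as a benchmark.

\begin{prop}\label{pr:fix}
Assume $(A1)$ and $(A3)$. Then $\Rfix\asymp n^{-2\beta/(2\beta+1)}+M^{-2\beta}$.
\end{prop}

For $\beta\ge4$, the ratio $\Rrec/\Rfix$ thus grows like a positive power of $n$ exactly when $\frac1{2\beta+2}<a<\frac2{2\beta+1}$. The ratio $\Rfix/\Rcell$ does so exactly when $a<\frac1{2\beta+1}$.

\section{Applications}\label{sec:app}

Table~\ref{tab} lists the exponents for $\beta=4$. Its first line is Proposition 3 of \cite{SJ19}, at a fixed density whose leading bias term does not vanish.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c|c}
Procedure&Exponent&$a=1/12$&$a=1/9$&$a=2/9$\\\hline
$f_n$ itself&$\min\{4a,\,1-a/2\}$&$1/3$&$4/9$&$8/9$\\
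Best from $f_n$&$\min\{8a,\,8(1+a)/11,\,8/9\}$&$2/3$&$80/99$&$8/9$\\
Best from Leblanc's estimator&$\min\{8a,\,8/9\}$&$2/3$&$8/9$&$8/9$\\
Best from the indices&$\min\{9a,\,8(1+2a)/11,\,8/9\}$&$3/4$&$8/9$&$8/9$
\end{tabular}
\caption{The exponent $\rho$ in the risk $n^{-\rho+o(1)}$, for $\beta=4$, $\gamma_n=1/n$ and $m_n\asymp n^a$.}\label{tab}
\end{table}

\begin{itemize}
\item For every $a<2/9$, post-processing improves the rate of $f_n$ by a power of $n$. No stable post-processing lowers the exponent $2/9$ needed for the rate $n^{-8/9}$.
\item With $a=2/9$, the same polynomial $f_n$ can be post-processed to the rate $n^{-2\beta/(2\beta+1)}$ for every known $\beta\ge4$. The recursion need not be run again for smoother densities.
\item Storing the counts $N_{m,k}$ takes $O(M^2)$ counters and one increment per observation. The estimator in Theorem~\ref{th:cell} uses only these counts, and reaches $n^{-8/9}$ with $a=1/9$.
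\end{itemize}

\section{Conclusion}\label{sec:con}

For stepsize $1/n$ and smoothness $\beta\ge4$, we have found the exact exponent of the best stable post-processing of the recursive Bernstein estimator, for every order exponent $a\in(0,1)$. Changing the order can put more information into the cell indices, while averaging the resulting polynomials can destroy information by a power of $n$. Parts 1 and 2 of Theorem~\ref{th:low} match Theorem~\ref{th:up} up to a factor $n^{o(1)}$ and a logarithmic factor, respectively. They do not cover other stepsizes, smoothness $\beta<4$, or arbitrary maps of infinitely precise coefficients.

\appendix
\section{Proofs}\label{sec:proofs}

We begin with some facts about degree elevation. Identify $\mathbb R^m$ with the space $\HH_m\subset L^2[0,1]$ of functions that are constant on each $I_{m,k}$, and let $A_m$ be the orthogonal projection onto $\HH_m$. For $u\in\HH_m$ put $\B_mu=\sum_ku(k)b_k(m-1,\cdot)$. Let $P_j$ be the orthonormal Legendre polynomials on $[0,1]$. Theorem III.3 of \cite{Der81} states that
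\[
\B_m\B_m^*P_j=s_{j,m}^2P_j,\qquad s_{j,m}^2=\prod_{i=1}^j\frac{m-i}{m+i},\qquad0\le j<m.
\]
Hence the functions $e_{j,m}=\B_m^*P_j/s_{j,m}$, $j<m$, form an orthonormal basis of $\HH_m$, and $\B_me_{j,m}=s_{j,m}P_j$. Since $\B_m^*P_j(k)$ is the mean of $P_j$ under the Beta$(k+1,m-k)$ law, $e_{j,m}(k)$ is a polynomial of degree $j$ in $k$. For $j\ge m$ we set $s_{j,m}=0$ and $e_{j,m}=0$.

For $m\le M$ and $j<M$, define
\[
E_m=\B_M^{-1}\B_m,\qquad\sigma_{j,m}=s_{j,m}/s_{j,M},\qquad t_m=\frac1m-\frac1M.
\]
Then $E_me_{j,m}=\sigma_{j,m}e_{j,M}$, and $\sigma_{j,m}\in[0,1]$ is nondecreasing in $m$. For $j<m$, the identity $-\log\sigma_{j,m}=\int_m^M\sum_{i\le j}i\,(u^2-i^2)^{-1}du$ gives
\begin{equation}\label{eq:sigma}
\frac{j(j+1)t_m}2\le-\log\sigma_{j,m}\le\frac{j(j+1)t_m}{2(1-j^2/m^2)}.
\end{equation}

Let $K_m$ be the number of successes in the first $m-1$ of a sequence of Bernoulli trials whose common success probability is uniform on $[0,1]$. Each $K_m$ is uniform on $\{0,\ldots,m-1\}$. The sequence $(K_m)$ is P\'olya's urn, a Markov chain that steps up with probability $(K_m+1)/(m+1)$. By sufficiency of $K_M$,
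\begin{equation}\label{eq:urn}
E_mu(K_M)=\E[u(K_m)\mid K_M],\qquad E_m^*u(K_m)=\E[u(K_M)\mid K_m].
\end{equation}

Put $H_j(m,k)=E_m^*e_{j,M}(k)=\sigma_{j,m}e_{j,m}(k)$. For an array $d=(d_{m,k})$ indexed by the cells of even order, define $\Z d\in\HH_M$ by
\begin{equation}\label{eq:Z}
\langle\Z d,e_{j,M}\rangle=\frac1n\sum_{m,k}d_{m,k}\,G_j(m,k),\qquad
G_j(m,k)=2H_j(m,k)-H_j\big(m/2,\lfloor k/2\rfloor\big).
\end{equation}
With $N=(N_{m,k})$, the recursion \eqref{eq:rec} and $(A2)$ give $c_n=\Z N$. We shall also use the bound $\|u\|_\infty\le M\max_j|\langle u,e_{j,M}\rangle|$ for $u\in\HH_M$.

The first lemma records standard properties of discrete orthogonal polynomials. We write $\Delta$ for the forward difference.

\begin{lem}\label{lem:hahn}
Let $w_q(k)=\prod_{i=1}^q(k+i)(m-k-i)$. For $0\le q<m$,
\begin{equation}\label{eq:diff}
\sum_{k=0}^{m-1-q}w_q(k)\,\big(\Delta^qe_{j,m}(k)\big)^2\le m\,\big(j(j+1)\big)^q.
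\end{equation}
For $g\in C^1[0,1]$ we have $\sum_jj^2\langle g,e_{j,M}\rangle^2\le\|g'\|^2$. If $\Pi$ is the orthogonal projection onto the span of $e_{0,M},\ldots,e_{J,M}$, where $1\le J<M$, then $\|g-\Pi g\|\le2\|g'\|/J$.
\end{lem}

\begin{proof}
On $\{0,\ldots,m-1-q\}$ consider the operator
\[
\mathcal L_qu(k)=-(k+q+1)(m-k-q-1)\Delta u(k)+k(m-k)\Delta u(k-1).
\]
Summation by parts shows that it is symmetric for the weight $w_q$, with quadratic form $\sum w_{q+1}(\Delta u)^2$. It maps $k^i$ to $i(i+2q+1)k^i$ plus terms of lower degree. On polynomials of degree at most $j-q$, its eigenvalues are therefore at most $(j-q)(j+q+1)\le j(j+1)$. Induction on $q$ proves \eqref{eq:diff}.

The same facts give $\mathcal L_0e_{j,m}=j(j+1)e_{j,m}$. Take $m=M$ and $u=A_Mg$. Since $w_1\le M^2/4$ and $|\Delta u(k)|\le\int_{I_{M,k}\cup I_{M,k+1}}|g'|$,
\[
\sum_jj(j+1)\langle g,e_{j,M}\rangle^2=\frac1M\sum_kw_1(k)(\Delta u(k))^2\le\|g'\|^2.
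\]
The last claim follows from this and $\|g-A_Mg\|\le\|g'\|/M$.
\end{proof}

Fix a nonzero $\psi\in C^\infty(\mathbb R)$ with compact support in $(0,1)$ and $\int\psi=0$. For $\theta\in\mathbb R^J$ put
\[
g_\theta(x)=\delta J^{-\beta}\sum_{b=0}^{J-1}\theta_b\,\psi(3Jx-J-b).
\]
This function is supported in $[1/3,2/3]$. If $\delta$ is a small enough constant, then $1+g_\theta\in\F$ for all $\theta\in[-1,1]^J$.

\begin{lem}\label{lem:fano}
Let $J$ be large, let $V\subset\mathbb R^J$ be a subspace of dimension at least $J/2$, and let $\Theta=V\cap[-1,1]^J$. Suppose that an observation has laws $Q_\theta$ with Kullback--Leibler divergence $KL(Q_\theta,Q_0)\le J/10$ for all $\theta\in\Theta$. Then for every estimator $\hat f$ there is $\theta\in\Theta$ such that
\[
Q_\theta\big(\|\hat f-1-g_\theta\|\ge c_\psi\,\delta J^{-\beta}\big)\ge\tfrac12,
\]
where $c_\psi>0$ depends only on $\psi$.
\end{lem}

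\begin{proof}
Let $J'=\dim V$. By \cite{Vaa79}, every section of $[-1,1]^J$ by a $J'$-dimensional linear subspace has volume at least $2^{J'}$. A Euclidean ball of radius $\sqrt{J'}/5$ in $V$ has volume at most $(\sqrt{2\pi e}/5)^{J'}\le1$. So $\Theta$ contains $2^{J'}$ points at mutual distances at least $\sqrt{J'}/5$. The corresponding functions $g_\theta$ are separated in $L^2$ by a multiple of $\delta J^{-\beta}$. By Fano's inequality \citep[Chapter 2]{Tsy09}, every test between them has maximal error at least $1-(J/10+\log2)/(J'\log2)\ge1/2$.
\end{proof}

For the full sample, $KL(Q_\theta,Q_0)\le n\|g_\theta\|^2\lesssim\delta^2nJ^{-2\beta}$. Taking $V=\mathbb R^J$, $J=\lceil n^{1/(2\beta+1)}\rceil$ and $\delta$ small gives the classical bound
\begin{equation}\label{eq:classical}
\min\{\Rrec,\Rfix,\Rcell\}\gtrsim n^{-2\beta/(2\beta+1)}.
\end{equation}

\subsection{Proof of Theorem~\ref{th:low}}

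Part 3 follows from \eqref{eq:classical}. Let $a<2/(2\beta+1)$, so that $a<1/4$, and put $\ell=\sqrt{2(\tau+1)\log n}$. We choose
\begin{align*}
&W=n^\varepsilon\ \text{ with }0<\varepsilon<a/2,&&J=\lceil6W^2M\rceil&&\text{in Part 1},\\
&W=4M\ell/J,&&J=\lceil(nM\log n)^{1/(2\beta+3)}\rceil&&\text{in Part 2}.
\end{align*}
In Part 2, both $M/J$ and $J/\sqrt M$ exceed a positive power of $n$. Since $\beta\ge4$, in both parts there is $\varepsilon>0$ with
\begin{equation}\label{eq:par}
W\ge n^\varepsilon,\qquad W^2=o(M),\qquad M^2J^{-\beta}\to0.
\end{equation}
Fix an integer $R\ge(\tau+1)/\varepsilon$. Call an even order $m\le M$ \emph{inner} if $W^2\le m\le M-W^2$, and \emph{outer} otherwise. There are at most $W^2+2$ outer orders. We shall find a large subspace of perturbations on which the inner contribution to $c_n$ can be simulated from the uniform density.

\paragraph{Step 1: high differences of $H_j$ are small.}
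We claim that, for $p+q\le R$,
\begin{equation}\label{eq:smooth}
|\Delta_m^p\Delta_k^qH_j(m,k)|\lesssim\sqrt M\,W^{-p-q},
\end{equation}
uniformly in $j<M$ and in $(m,k)$ within any fixed distance of the region
\[
W^2/2\le m\le M-W^2,\qquad m/4\le k\le3m/4.
\]
At such points $w_q(k)\asymp m^{2q}$ and $m^2t_m=m(M-m)/M\gtrsim W^2$. By \eqref{eq:sigma} and \eqref{eq:diff},
\[
|\Delta_k^qH_j|\lesssim\sqrt m\,(j/m)^qe^{-j^2t_m/2}\lesssim\sqrt M\,(m^2t_m)^{-q/2},
\]
which is the case $p=0$. By \eqref{eq:urn} and the Markov property,
\[
\Delta_mH_j(m,k)=-\frac{k+1}{m+1}\,\Delta_kH_j(m+1,k).
\]
Mixed differences of order $i$ of $(k+1)/(m+1)$ are $O(m^{-i})=O(W^{-i})$. Leibniz's rule now proves \eqref{eq:smooth} by induction on $p$.

A shift of $(m,k)$ by $(0,2)$ or $(4,2)$ shifts $(m/2,\lfloor k/2\rfloor)$ by $(0,1)$ or $(2,1)$. Hence the $R$th differences of $G_j$ with step $(0,2)$ or $(4,2)$ are $O(\sqrt MW^{-R})$ for inner $m$ and $m/4\le k\le3m/4$.

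\paragraph{Step 2: the subspace.}
Put $d_{m,k}=n_m\int_{I_{m,k}}g_\theta$ for inner $m$, and $d_{m,k}=0$ for outer $m$. Since $\sum_kd_{m,k}=0$, there is a unique decomposition
\begin{equation}\label{eq:div}
\sum_kd_{m,k}\,\zeta^{k-m/2}=(1-\zeta)\big[(1-\zeta^2)^Ry_m(\zeta)+\rho_m(\zeta)\big],
\end{equation}
where $y_m$ is a Laurent polynomial and $\rho_m$ is a polynomial of degree less than $2R$. Here we use that $\zeta$ is invertible modulo $(1-\zeta^2)^R$. Both $y_m$ and $\rho_m$ are linear in $\theta$. By the support of $g_\theta$, the exponents in $y_m$ have modulus at most $m/6+O(1)$.

Let $j_0=\lceil M\ell/W\rceil$. Define $V$ by the following linear conditions on $\theta$:
\begin{enumerate}
\item[(i)] $\langle\Z d,e_{j,M}\rangle=0$ for $j<j_0$;
\item[(ii)] $\sum m^i\rho_m=0$ for $0\le i<R$, where the sum is taken separately over inner $m\equiv0$ and inner $m\equiv2\pmod4$;
\item[(iii)] in Part 1 only, $\int_{I_{m,k}}g_\theta=0$ for all outer $m$ and all $k$.
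\end{enumerate}
There are $j_0+4R^2$ conditions in (i) and (ii), and at most $(W^2+2)M$ in (iii). In both parts, $\dim V\ge J/2$. From now on $\theta\in\Theta=V\cap[-1,1]^J$, and all estimates are uniform in $\theta$.

For inner $m$ we have $t_m\ge W^2/M^2$. Thus $\sigma_{j,m/2}\le\sigma_{j,m}\le n^{-\tau-1}$ for $j\ge j_0$, and so $|\langle\Z d,e_{j,M}\rangle|\le3\|g_\theta\|n^{-\tau-1}$ for these $j$. Together with (i), this gives
\begin{equation}\label{eq:Zd}
\|\Z d\|_\infty=o(n^{-\tau}).
\end{equation}

\paragraph{Step 3: rounding $d$ to an integer array.}
A finite sequence with $R$ vanishing moments is the $R$th difference of a finite sequence. By (ii), we can therefore write
\begin{equation}\label{eq:z}
\rho_m=\sum_{i=0}^R(-1)^i\binom Ri z_{m-4i},
\end{equation}
where the polynomials $z_m$ have degree less than $2R$ and vanish unless $m$ and $m+4R$ are inner.

Replace each coefficient of $y_m$ and $z_m$ by its integer part. Then \eqref{eq:div} and \eqref{eq:z} define an integer array $\nu$ in place of $d$. It is supported on the inner orders and satisfies
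\begin{equation}\label{eq:nu}
\sum_k\nu_{m,k}=0,\qquad|\nu_{m,k}-d_{m,k}|\le2^{R+2}.
\end{equation}
The array $\nu-d$ is a combination, with bounded coefficients, of $O(M^2)$ differences of order $R$ of unit masses. These differences have step $(0,2)$ or $(4,2)$ and lie in the region covered by Step 1. By \eqref{eq:Z},
\[
\|\Z(\nu-d)\|_\infty\lesssim M\cdot\frac{M^2}n\cdot\sqrt M\,W^{-R}\lesssim W^{-R}\le n^{-\tau-1}.
\]
With \eqref{eq:Zd}, we conclude that $\|\Z\nu\|_\infty\le n^{-\tau}$.

\paragraph{Step 4: coupling the counts.}
Let $p_\theta$ be the probability mass function of the inner counts under the density $1+g_\theta$, and let $N^0\sim p_0$. We show that the total variation distance between the law of $N^0+\nu$ and $p_\theta$ tends to zero.

Write $v=(m,k)$ for an inner cell, $\mu_v=n_m/m$ and $x_v=N^0_v-\mu_v$. By \eqref{eq:nm}, \eqref{eq:par} and $a<1/4$,
\begin{equation}\label{eq:sums}
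\sum_v\frac1{\mu_v}\lesssim\sum_{m\ge W^2}m^{3-1/a}\to0,\qquad
\sum_v\frac{|d_v|}{\mu_v}\le M^2\|g_\theta\|_\infty\to0.
\end{equation}
Since $\E x_v^2\le\mu_v$, with probability tending to one we have $|x_v|\le\mu_v/2$ for all $v$. We work on this event.

The counts of different orders are independent multinomial vectors, and $\nu$ preserves their totals. With $\Psi(\mu,x)=(\mu+x)\log\mu-\mu-\log\Gamma(\mu+x+1)$, it follows that
\[
\log\frac{p_\theta(N^0+\nu)}{p_0(N^0)}=\sum_v\big[\Psi(\mu_v+d_v,\,x_v+\nu_v-d_v)-\Psi(\mu_v,x_v)\big].
\]
For $|x|\le3\mu/4$, the estimate $(\log\Gamma)'(z+1)=\log z+O(1/z)$ yields
\[
\partial_x\Psi=-\frac x\mu+O\Big(\frac1\mu+\frac{x^2}{\mu^2}\Big),\qquad
\partial_\mu\Psi=O\Big(\frac1\mu+\frac{x^2}{\mu^2}\Big).
\]
Change first $x$ and then $\mu$, and use \eqref{eq:nu}. The log-ratio equals
\[
-\sum_v\frac{(\nu_v-d_v)x_v}{\mu_v}+O\Big(\sum_v(1+|d_v|)\Big(\frac1{\mu_v}+\frac{x_v^2}{\mu_v^2}\Big)\Big).
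\]
The first sum is centred, with variance at most $\sum_v(\nu_v-d_v)^2/\mu_v$. The second has mean at most $2\sum_v(1+|d_v|)/\mu_v$. By \eqref{eq:sums}, the ratio tends to one in probability. The total variation distance, which equals $\E\big(1-p_\theta(N^0+\nu)/p_0(N^0)\big)_+$, therefore tends to zero.

\paragraph{Step 5: conclusion.}
Let $N^{\rm out}$ be the array of outer counts under $1+g_\theta$, independent of $N^0$. Let $Q_\theta$ be the law of $\tilde c=\Z N^{\rm out}+\Z N^0$. By Step 4, the true inner counts can be coupled to equal $N^0+\nu$ with probability $1-o(1)$. On that event, Step 3 gives $\|c_n-\tilde c\|_\infty\le n^{-\tau}$.

The law of $N^0$ does not depend on $\theta$. In Part 1, neither does that of $N^{\rm out}$, by (iii), so $KL(Q_\theta,Q_0)=0$. In Part 2 there are $O(nW^2/M)$ outer observations, so
\[
KL(Q_\theta,Q_0)\lesssim\frac{nW^2}M\,\delta^2J^{-2\beta}\lesssim\delta^2\,nM\log n\;J^{-2\beta-2}\le\delta^2J.
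\]
For small $\delta$, Lemma~\ref{lem:fano} applies to $\Phi(\tilde c)$. Hence, for some $\theta$ and with probability at least $1/2-o(1)$, the vector $\tilde c$ is within $n^{-\tau}$ of $c_n$ and $\|\Phi(\tilde c)-1-g_\theta\|\gtrsim J^{-\beta}$. Thus $\Rrec\gtrsim J^{-2\beta}$. This proves Part 2. It also proves Part 1, since $\varepsilon$ can be arbitrarily small there.\qed

\subsection{Proof of Theorem~\ref{th:up}}

The mean of $c_n$ is $\K f$, where
\[
\K=\sum_{m\le M}\pi_mE_mA_m,\qquad\pi_m=\frac{2n_m-n_{2m}}n=O(1/M).
\]
We show that $\K$ is nearly diagonal in the basis $(e_{j,M})$. For $m\le M$ put
\[
U_mg=E_mA_mg-\sum_j\sigma_{j,m}\langle g,e_{j,M}\rangle e_{j,M}
=\sum_j\sigma_{j,m}\langle g,e_{j,m}-e_{j,M}\rangle e_{j,M}.
\]

\begin{lem}\label{lem:diag}
For $g\in C^1[0,1]$, $1\le m<M$ and $0<h<1$,
\[
\|U_mg\|\lesssim\sqrt{\frac{\log M}{mh}}\,\|g\|+\Big(h+\frac1m\Big)\|g'\|.
\]
\end{lem}

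\begin{proof}
Since $\|U_mg\|\le2\|g\|$, we may assume $m\ge2$. Let $m'=\lceil2mM/(m+M)\rceil$, so that $m\le m'\le M$ and $t_{m'}=t_m/2+O(m^{-2})$. By \eqref{eq:sigma},
\[
|\sigma_{j,m}-\sigma_{j,m'}^2|\lesssim\min(1,j^2/m^2)\le j/m.
\]
By Lemma~\ref{lem:hahn}, $U_mg$ is thus within $O(\|g'\|/m)$ of $E_mA_mg-E_{m'}E_{m'}^*A_Mg$. By \eqref{eq:urn}, the latter equals $E_{m'}\mathcal Qg$, where
\[
\mathcal Qg(k)=\E\big[A_mg(K_m)-A_Mg(K_M)\mid K_{m'}=k\big].
\]
The operator $E_{m'}$ is a contraction, and $\mathcal Q$ has norm at most $2$ on $L^1$ and on $L^2$. We claim that
\begin{equation}\label{eq:Q}
\|\mathcal Qg\|_\infty\lesssim\frac{\log M}m\,\|g'\|_\infty.
\end{equation}

We use Lindeberg's method for martingales, as in \cite{Bol82}. Extend $g$ to $\mathbb R$ and normalize it to be $1$-Lipschitz. Given $K_{m'}$, consider $(K_l+1)/(l+1)$ as $l$ increases from $m'$ to $M$, and $K_l/(l-1)$ as $l$ decreases from $m'$ to $m$. Each is a martingale $Y_0=y,Y_1,\ldots,Y_I$ in $[0,1]$ with increments
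\[
Y_i-Y_{i-1}=\pm\alpha_i(\epsilon_i-Y_{i-1}),
\]
where $\epsilon_i$ is conditionally Bernoulli with mean $Y_{i-1}$. The factor $\alpha_i$ for a step leaving $l$ is $1/(l+2)$ in the first case and $1/(l-2)$ in the second. In both cases $\alpha_i\le\alpha:=2/m$ and $t:=\sum\alpha_i^2=t_{m'}+O(m^{-2})=O(1/m)$.

Let $v=y(1-y)$ and let $\xi$ be standard normal. We show that
\begin{equation}\label{eq:lind}
|\E g(Y_I)-\E g(y+\sqrt{vt}\,\xi)|\lesssim(\log M)/m.
\end{equation}
This is trivial if $v=0$. Otherwise put $\omega_i^2=\alpha^2+v\sum_{l>i}\alpha_l^2$ and $g_i(z)=\E g(z+\omega_i\xi)$. Then $\|g_i''\|_\infty\lesssim\omega_i^{-1}$ and $\|g_i'''\|_\infty\lesssim\omega_i^{-2}$. Also $\E Y_i(1-Y_i)\le v$ and $\E|Y_i-y|\le\sqrt{vt}$. Since $g_{i-1}(z)=\E g_i(z+\sqrt v\alpha_i\xi)$, Taylor's formula gives
\[
|\E g_i(Y_i)-\E g_{i-1}(Y_{i-1})|\lesssim\frac{\alpha_i^2\sqrt{vt}}{\omega_i}+\frac{\alpha\,v\alpha_i^2}{\omega_i^2}.
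\]
We have $v\alpha_i^2=\omega_{i-1}^2-\omega_i^2$ and $\omega_{i-1}\le2\omega_i$. Summing over $i$ therefore gives $O(t+\alpha\log(1+t/\alpha^2))$. Removing the extra variance $\alpha^2$ at both ends costs $O(\alpha)$, and \eqref{eq:lind} follows.

The normal laws obtained for the two martingales have means within $O(1/m)$ and variances within $O(m^{-2})$. Their standard deviations are thus within $O(1/m)$. Finally, $A_Mg(K_M)$ and $A_mg(K_m)$ are within $O(1/m)$ of the respective values $g(Y_I)$. This proves \eqref{eq:Q}.

Let $S_hg(x)$ be the mean over $[x-h,x+h]$ of the even $2$-periodic extension of $g$. Then $S_h$ is a contraction on $L^1$, $\|(S_hg)'\|_\infty\le\|g\|_\infty/h$, and $\|g-S_hg\|\le h\|g'\|$. By \eqref{eq:Q} and interpolation between $L^1$ and $L^\infty$, the $L^2$ operator norm of $\mathcal QS_h$ is $O(\sqrt{\log M/(mh)})$. Since $\|\mathcal Q(g-S_hg)\|\le2h\|g'\|$, the lemma follows.
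\end{proof}

Let $J$ be the integer part of $\min\{n^{1/(2\beta+1)},(nM)^{1/(2\beta+3)},M/\log^8M\}$. For $j\le J$ put
\[
\Lambda_j=\sum_m\pi_m\sigma_{j,m}=\sum_m\frac{n_m}n(2\sigma_{j,m}-\sigma_{j,m/2})\ge\sum_m\frac{n_m}n\sigma_{j,m}.
\]
By \eqref{eq:sigma}, $\sigma_{j,m}\gtrsim1$ when $m\ge M/2$ and $j^2(M-m)\le M^2$. Hence \eqref{eq:nm} gives $\Lambda_j^{-1}\lesssim1+j^2/M$. Define
\[
\D u=\sum_{j\le J}\Lambda_j^{-1}\langle u,e_{j,M}\rangle e_{j,M},\qquad
\Phi(c)\in\operatorname*{arg\,min}_{\phi\in\F}\|\D(c-\K\phi)\|.
\]
The minimum exists because $\F$ is compact in $L^2$.

By \eqref{eq:Z}, the variance of $\langle c_n,e_{j,M}\rangle$ is at most $9\|f\|_\infty n^{-2}\sum_mn_m\sigma_{j,m}^2\lesssim\Lambda_j/n$. A perturbation of $c_n$ of size $n^{-\tau}$ changes $\D c_n$ by $O((1+J^2/M)/n)$. Therefore
\begin{equation}\label{eq:noise}
\E\sup_{\|c-c_n\|_\infty\le n^{-\tau}}\|\D(c-\K f)\|^2\lesssim\frac Jn+\frac{J^3}{nM}.
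\end{equation}

Next, $\D\K g-\Pi g=\sum_{m<M}\pi_m\D U_mg$. If $j^2t_m>4\log M$, then $\sigma_{j,m}\le M^{-2}$, so these coefficients contribute $O(\|g\|/M)$ to $\D U_mg$. For the remaining $j$ we have $\Lambda_j^{-1}\lesssim M\log M/(M-m)$. Lemma~\ref{lem:diag} with $h=(\log^6M)/M$ gives
\[
\|\D\K g-\Pi g\|\lesssim\frac{\|g\|}M+\sum_{m<M}\frac{\log M}{M-m}\|U_mg\|
\lesssim\frac{\|g\|}{\sqrt{\log M}}+\frac{\log^8M}M\|g'\|.
\]
With Lemma~\ref{lem:hahn}, we obtain $\|\D\K g-g\|\le\frac14\|g\|+O(\|g'\|/J)$.

Taylor's formula and the equivalence of norms on polynomials of degree $r$, applied on intervals of length about $\eta\le1$, give
\[
\|g'\|\lesssim\eta^{-1}\|g\|+\eta^{\beta-1}|g|_\beta.
\]
Taking $\eta$ to be a large constant multiple of $1/J$, we find
\begin{equation}\label{eq:stab}
\|g\|\le2\|\D\K g\|+O(J^{-\beta}|g|_\beta).
\end{equation}
Apply this to $g=\Phi(c)-f$, for which $|g|_\beta\le2L$ and $\|\D\K g\|\le2\|\D(c-\K f)\|$. By \eqref{eq:noise},
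\[
\Rrec\lesssim J/n+J^3/(nM)+J^{-2\beta}\lesssim J^{-2\beta}.
\]
This proves the theorem. Corollary~\ref{cor} follows from Theorems~\ref{th:low} and~\ref{th:up}, since $M\asymp n^a$.\qed

\subsection{Proof of Theorem~\ref{th:cell}}

\paragraph{Lower bound.}
The first term is \eqref{eq:classical}, which was proved for the full sample. For the second, note that the integral of $g_\theta$ over any interval is $O(\delta J^{-\beta-1})$. An index of order $m\le M$ therefore has $\chi^2$-divergence
\[
m\sum_k\Big(\int_{I_{m,k}}g_\theta\Big)^2\lesssim\delta^2M^2J^{-2\beta-2}
\]
from the uniform law. By the chain rule, the $n$ indices have $KL\lesssim\delta^2nM^2J^{-2\beta-2}$, also for sequentially chosen orders. Now apply Lemma~\ref{lem:fano} with $V=\mathbb R^J$ and $J=\lceil(nM^2)^{1/(2\beta+3)}\rceil$.

For the third term, the densities $1$ and $1+\delta M^{-\beta}\psi(Mx)$ give the same mass to every cell of order at most $M$. Their squared distance is a multiple of $M^{-2\beta-1}$.

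\paragraph{Upper bound at scales above $1/M$.}
Fix $x$, and let $1/M\le h=o(1)$. For each even $m\in[M/2,M)$, choose $r+2$ points of the grid $\{k/m\}$ within $O(h)$ of $x$, with equal spacings $\lceil mh\rceil/m$. Interpolate the empirical distribution function of the observations of order $m$ at these points, and differentiate the interpolant at $x$. The bias is $O(h^\beta)$ and the variance is $O(1/(n_mh))$. The average over $m$ has mean squared error
\begin{equation}\label{eq:coarse}
O\big(h^{2\beta}+1/(nh)\big).
\end{equation}
This proves the theorem if $M\ge n^{1/(2\beta+1)}$. We assume from now on that $M<n^{1/(2\beta+1)}$.

\paragraph{Upper bound at scales below $1/M$.}
Let $B$ and $T_0$ be large constants. For an integer $T\ge T_0$, put $h=1/(MT)$ and
\[
\mathcal X_T=\big\{x\in[0,1]:\operatorname{dist}(mx,\mathbb Z)\le BT/M\text{ for some }1\le m\le BT\big\}\cup(1-4/M,1].
\]
This set has measure $O(T^2/M)$. For $x\notin\mathcal X_T$ we construct an estimator of $f(x)$ with mean squared error
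\begin{equation}\label{eq:fine}
O\big((MT)^{-2\beta}+MT^3/n\big).
\end{equation}

The points $(T(k-mx),\,2Tm/M)$, with $k\in\mathbb Z$ and $m\in2\mathbb Z$, form a lattice of covolume $4T^2/M$. Since $x\notin\mathcal X_T$, every nonzero lattice vector has maximum norm greater than $BT^2/M$. By Minkowski's second theorem, the product of the two successive minima in this norm is at most the covolume. The second minimum is thus at most $4/B$, and the lattice has a fundamental parallelogram of diameter $O(1/B)$.

Divide $[M/2,M)$ into $T$ intervals $[m_*,m_*+M/(2T))$. For one of them, consider the pairs $(m,k)$, with $m$ even, such that
\[
(u,v)=\big(T(k-mx),\ 2T(m-m_*)/M\big)\in[0,1)^2.
\]
They satisfy $0\le k<m$, and their number is $N_*\asymp M/T^2$. Put $p(y,s)=F(y+s)-F(y)$. For each pair, $N_{m,k}/n_m$ is an unbiased estimator of $p(y,s)$ at $(y,s)=(k/m,1/m)$. All these points are within $O(h)$ of $(x,s_*)$, where $s_*=1/m_*$, and
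\[
f(x)=(\partial_s-\partial_y)\,p(x,s_*).
\]
Fit a polynomial of total degree $r+1$ in $(y,s)$ to these estimates by least squares, and apply $\partial_s-\partial_y$ at $(x,s_*)$.

To bound the weights, use the affine coordinates
\[
\big(Tm_*(y-x),\ 2Tm_*^2(s_*-s)/M\big)=\frac{m_*}m\,(u,v)=(u,v)+O(1/T).
\]
By comparison of sums with integrals over fundamental parallelograms, the normalized Gram matrix of the monomials in these coordinates is within $O(1/B+1/T)$ of their Gram matrix on the unit square. It is uniformly positive definite once $B$ and $T_0$ are large. The estimator is therefore linear in the values $N_{m,k}/n_m$, with weights $O(1/(N_*h))$.

At the design points, $p$ differs from its Taylor polynomial by $O(h^{\beta+1})$. Hence the bias is $O(h^\beta)$. Each cell has probability $O(1/M)$ and $n_m\asymp n/M$, so the variance is $O(1/(nN_*h^2))$. The $T$ intervals use disjoint sets of observations, and averaging their estimators gives \eqref{eq:fine}. For $T<T_0$ we set $\mathcal X_T=\emptyset$; then \eqref{eq:fine} follows from \eqref{eq:coarse} with $h=1/M$.

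Finally, let $T_*=(n/M^{2\beta+1})^{1/(2\beta+3)}\ge1$. At each $x$, use the largest $T\in\{1,2,4,\ldots\}$ such that $T\le T_*$ and $x\notin\mathcal X_T$. The error \eqref{eq:fine} is then $O((MT)^{-2\beta})$. Moreover, either $2T>T_*$ or $x\in\mathcal X_{2T}$. Integrating over $x$ gives
\[
\Rcell\lesssim(MT_*)^{-2\beta}+\sum_{T=1,2,4,\ldots}\frac{T^2}M\,(MT)^{-2\beta}
\lesssim(nM^2)^{-2\beta/(2\beta+3)}+M^{-2\beta-1},
\]
where the series converges because $\beta>1$.\qed

\subsection{Proof of Proposition~\ref{pr:fix}}

The densities $1$ and $1+\delta M^{-\beta}\sum_{k=0}^{M-1}\psi(Mx-k)$ give the same mass to every cell of order $M$. Together with \eqref{eq:classical}, this proves the lower bound.

Let $\hat u\in\HH_M$ be the histogram of order $M$. The coefficient vector of Leblanc's estimator is $\mathcal S\hat u$, where $\mathcal S=2I-E_{M/2}A_{M/2}$. Since $E_{M/2}A_{M/2}$ is a contraction, $\|\mathcal S^{-1}\|\le1$. Use the map $\Phi$ from the proof of Theorem~\ref{th:up} with
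\[
\K=\mathcal SA_M,\qquad\D=\Pi\mathcal S^{-1},\qquad J=\min\{\lfloor n^{1/(2\beta+1)}\rfloor,M-1\}.
\]
Now $\D\K=\Pi$, so \eqref{eq:stab} follows from Lemma~\ref{lem:hahn} as before. The left side of \eqref{eq:noise} is $O(J/n)$. The risk is therefore $O(J/n+J^{-2\beta})$.\qed

\end{document}
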